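\documentclass[conference,onecolumn]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\col}{\operatorname{col}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}

\begin{document}

\title{On the Decoding Radius of LDPC Codes over GF(q)\\ under a Syndrome Weight Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study regular LDPC codes over $GF(q)$ of length $N$ and column weight $\ell$ in which every non-zero error of weight $W\le W^*=\omega^*N$ violates more than $W\ell/2$ checks. The multiple threshold decoder of Frolov and Zyablov is known to correct $\alpha W^*$ errors in such codes, where $\alpha$ tends to $0.63$ as $\ell$ grows. For fixed degrees and large $N$ we give a decoder with $\alpha=0.763\ldots$ for every $q$, with $\alpha=0.781\ldots$ for even $q$, and with any $\alpha<0.811\ldots$ for $q=2$. Its complexity is still $O(N\log N)$, although with a very large constant. For even $q$, a decoder that treats locally indistinguishable symbols alike cannot guarantee more than $0.811\ldots$ for all degrees. The binary constant is therefore exact for this class of decoders.
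\end{abstract}

\section{Introduction}

This paper deals with worst-case error correction by LDPC codes \cite{G,T} over $\F_q$. Frolov and Zyablov \cite{FZ} showed that a typical code from a Gallager-like ensemble has the following property: each non-zero error of weight $W\le W^*=\omega^*N$ has a syndrome of weight greater than $W\ell/2$. Here $N$ is the length and $\ell$ is the column weight. From this property alone they deduced that majority decoding, the $q$-ary version of bit flipping \cite{ZP,SS}, corrects $W^*/2$ errors with complexity $O(N\log N)$. In \cite{FZ2} they extended the multiple threshold method of Kovalev \cite{K} to $\F_q$ and raised the radius to $\alpha^{(M)}W^*$, where
\[
\alpha^{(M)}=\prod_{i=0}^{\ell-1}\frac{\ell+3i+2}{\ell+3i+3}.
\]
This factor is below $0.71$ for $\ell\ge3$ and tends to $2^{-2/3}\approx0.63$. We know of no larger factor proved under this hypothesis.

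Later work uses other hypotheses. Chen, Cheng, Li and Ouyang \cite{CCLO}, improving on Viderman \cite{V}, consider binary codes in which every set of at most $\gamma N$ symbols expands by a factor $(1-\varepsilon)\ell$, with $\varepsilon<1/4$. These codes have the above property with $W^*\approx\gamma N/(4\varepsilon)$. In these units the radius in \cite{CCLO} is about $\frac34W^*$ for $\varepsilon\ge1/8$, and it grows to about $0.83W^*$ for still stronger expanders. Those proofs rely on vertex expansion, which we do not assume. Codes with stronger constituent codes are treated in \cite{COSS,ZG,B}.

Our contribution is a larger radius under the hypothesis of \cite{FZ2}. We fix $q$, $\omega^*$ and the degrees, and let $N$ be large. We construct a deterministic decoder of complexity $O(N\log N)$ that corrects $\alpha W^*$ errors, where
\begin{equation}\label{eq:alpha}
\begin{array}{ll}
\alpha=3-\sqrt5=0.7639\ldots&\text{for odd }q,\\
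\alpha=25/32=0.78125&\text{for even }q>2,\\
\alpha\text{ is any number below }\alpha_2=0.811\ldots&\text{for }q=2.
\end{array}
\end{equation}
The decoder includes a search whose size is independent of $N$ but very large, so the gain is asymptotic. We then show that for even $q$ and suitable large degrees no \emph{symmetric} decoder (Section~\ref{sec:upper}) can guarantee a factor above $\alpha_2$. For $q=2$ the two bounds meet.

The decoder sorts the symbols into classes by colour refinement, a classical procedure \cite{WL,A}, and applies one correction to each class. Guessing among boundedly many groups of symbols was used for expander codes in \cite{CCLO,COSS,ZG}. Our analysis also borrows the subsampling argument of \cite{CCLO} and the entropy increment method (see, e.g., \cite{Tao}). The new step is the following. If the classes leave many errors unresolved, then these errors have look-alikes among the correct symbols. We keep most of the errors and subtract a random set of look-alikes. This gives a vector whose syndrome is lighter than the hypothesis allows.

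\section{Preliminaries}

Let $\bH=(h_{ci})$ be an $M\times N$ parity-check matrix over $\F_q$ with $\ell$ non-zero entries in each column and $n_0$ in each row, so that $Mn_0=N\ell$. Check $c$ and symbol $i$ are neighbours if $h_{ci}\ne0$. Vectors are columns, $|\cdot|$ is the Hamming weight, and $x^+=\max\{x,0\}$. The received word $\br$ is a codeword plus an error $\be$, and $\bS=\bH\br=\bH\be$ is its syndrome. Our only further assumption on the code is
\begin{equation}\label{eq:syn}
|\bH\by|>\frac{\ell|\by|}{2}\qquad\text{whenever }0<|\by|\le W^*,
\end{equation}
where $W^*=\omega^*N$ is an integer. The parameters $q,\ell,n_0$ and $\omega^*>0$ are constants. We use the majority decoder through the following result.

\begin{theorem}[{\cite[Theorem 4]{FZ}, see also \cite[Theorem 1]{FZ2}}]\label{th:maj}
If \eqref{eq:syn} holds and $|\be|\le W^*/2$, then the single threshold majority decoder finds the transmitted codeword with complexity $O(N\log N)$.
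\end{theorem}

We also need to control vectors somewhat heavier than $W^*$. The proof follows the subsampling idea of \cite{CCLO}.

\begin{lemma}\label{lem:far}
Let \eqref{eq:syn} hold with $W^*\ge30$. If $|\by|\le1.7W^*$ and $|\bH\by|\le\ell W^*/20$, then $|\by|\le W^*/10$.
\end{lemma}
\begin{proof}
Put $n=|\by|$. For $n\le W^*$ the claim follows from \eqref{eq:syn}. If $n>W^*$, keep a uniformly random set of $W^*$ non-zero entries of $\by$ and set the others to zero. Consider a check that is satisfied by $\by$ and contains $k$ of its non-zero entries, and order these entries cyclically. The check can become violated only if a kept entry is followed by a removed one. This has probability at most $kW^*(n-W^*)/(n(n-1))$. Summing over the checks and using \eqref{eq:syn}, we get
\[
\frac{\ell W^*}2<|\bH\by|+\ell W^*\frac{n-W^*}{n-1}\le(0.05+0.42)\,\ell W^*,
\]
which is impossible.
\end{proof}

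\section{Colour decoding algorithm}

Given $\bS$, we assign colours to symbols and checks. All symbols have the same initial colour $\col_0(i)$. For $t\ge0$ put
\begin{align*}
\col_t(c)&=\bigl(S_c,\ \{\!\{(h_{ci},\col_t(i)):h_{ci}\ne0\}\!\}\bigr),\\
\col_{t+1}(i)&=\bigl(\col_t(i),\ \{\!\{(h_{ci},\col_t(c)):h_{ci}\ne0\}\!\}\bigr),
\end{align*}
where double braces denote multisets. We call $\bz\in\F_q^N$ a \emph{$t$-correction} if $z_i$ depends only on $\col_t(i)$. A $t$-correction is also a $(t+1)$-correction.

Algorithm~\ref{alg:col} looks for a light $t_0$-correction that explains most of the syndrome, and leaves the remaining errors to the majority decoder.

\begin{algorithm}
\caption{Colour decoding algorithm}\label{alg:col}
\begin{algorithmic}
\State {\bf Input:} received word $\br$, number of rounds $t_0$, parameter $W^*$
\State {\bf Output:} a codeword or a failure message
\State $\bS\gets\bH\br$
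\State compute $\col_{t_0}$ for all symbols and checks, and count the nodes of each colour
\State find a $t_0$-correction $\bz$ with $|\bz|\le0.87W^*$ and $|\bS-\bH\bz|\le\ell W^*/20$
\If{there is no such $\bz$}
\State \Return failure
\EndIf
\State \Return the output of the majority decoder on $\br-\bz$
\end{algorithmic}
\end{algorithm}

\begin{remark}\label{rem:time}
For fixed $t_0$ the number of possible colours is bounded, so the colours are computed in $O(N)$ operations. The number of maps from colours to $\F_q$ is also bounded. For each map, $|\bz|$ and $|\bS-\bH\bz|$ can be found from the colour counts. The search therefore takes a number of arithmetic operations that is independent of $N$, though far too large for practical use.
\end{remark}

\section{Analysis of a single check}

We first describe the random rule that will turn unresolved errors into a test vector for \eqref{eq:syn}. It is used only in the proofs. Fix $p\in(3/4,1)$ and $\lambda\in(0,1/2]$, and put $T=p+\lambda$. Call a distribution $\mu$ on $\F_q$ \emph{centred} if $0$ is one of its most likely values. For such $\mu$ let
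\[
m_\mu=1-\mu(0),\qquad\lambda_\mu=\min\Bigl\{\lambda,\frac{1-m_\mu}{m_\mu}\Bigr\},\qquad p_\mu=\min\{1,T-\lambda_\mu\},
\]
with $\lambda_\mu=\lambda$ if $m_\mu=0$. The \emph{$\mu$-rule} maps a symbol $x$ to a random symbol $y$ as follows.
\begin{itemize}
\item A non-zero $x$ is \emph{kept} ($y=x$) with probability $p_\mu$, and is otherwise \emph{dropped} ($y=0$).
\item If $x=0$, then for each $a\ne0$ we \emph{insert} $y=-a$ with probability $\lambda_\mu\mu(a)/(1-m_\mu)$. Otherwise $y=0$.
\end{itemize}
The rule is continuous in $(\mu,\lambda)$ and commutes with multiplication by non-zero scalars. If $x$ has distribution $\mu$, then
\begin{equation}\label{eq:weight}
\Pr(y\ne0)=m_\mu(p_\mu+\lambda_\mu)=\min\{Tm_\mu,1\}.
\end{equation}

A \emph{check model} is a random vector $x\in\F_q^{n_0}$ with a constant sum $\sum_jx_j=s$ and centred marginals $\mu_j$. We abbreviate $m_{\mu_j},\lambda_{\mu_j},p_{\mu_j}$ to $m_j,\lambda_j,p_j$ and put $m=\sum_jm_j=\E|x|$. Given $x$, apply the $\mu_j$-rule to $x_j$, independently for each $j$. We want to show that
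\[
\Delta=\Pr\Bigl(\sum_jy_j\ne0\Bigr)-\frac12\E|y|
\]
is negative. If $x_j\ne s$, then some other coordinate is non-zero. Hence
\begin{equation}\label{eq:rest}
m-m_j\ge\Pr(x_j\ne s)\ge m_j .
\end{equation}
In particular, if $Tm\le2$, then $Tm_j\le1$ and $p_j=T-\lambda_j$ for all $j$, and $\E|y|=Tm$.

\begin{lemma}\label{lem:easy}
(a) If $Tm>2$, then $\Delta<0$. (b) If $Tm\le2$ and $s=0$, then $\Delta\le-\frac12(2p^2-p-\lambda)m$.
\end{lemma}
\begin{proof}
(a) By \eqref{eq:weight} and \eqref{eq:rest} we have $\E|y|>2$, unless exactly two of the $m_j$, say $m_1$ and $m_2$, are positive. In that case $\E|y|\ge2$, and it suffices to show that $y_1+y_2=0$ is possible. For $s=0$ this happens when both symbols are non-zero and kept. For $s\ne0$ the outcome $(x_1,x_2)=(0,s)$ is possible and $\mu_1(s)=\mu_2(0)>0$. So $(y_1,y_2)=(-s,s)$ is possible.

(b) If $\sum_jy_j\ne0$, then either there is an insertion, or one symbol is kept and another is dropped. The first event has probability at most $\lambda m$. Given $x$ with $|x|=k\ge2$, the second has probability $1-\prod p_j-\prod(1-p_j)$, with products over $\supp x$. This is non-increasing in each $p_j\in[p,1]$. So it is at most $1-p^k-(1-p)^k$, which is at most $kp(1-p)$ by the cyclic argument of Lemma~\ref{lem:far}. Hence $\Delta\le(p(1-p)+\lambda-T/2)m$, as claimed.
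\end{proof}

For $s\ne0$ we need more notation:
\[
a_j=\Pr(\supp x=\{j\}),\quad\nu_{ij}=\Pr(\supp x=\{i,j\}),\quad g_j=m_j-a_j,\quad w_j=2a_j+g_j,\quad a=\sum_ja_j .
\]
Since $a_j\le\mu_j(s)\le1-m_j$ and $x\ne0$, we have
\begin{equation}\label{eq:w}
w_j\le1,\qquad\sum_jw_j=\E|x|+\Pr(|x|=1)\ge2,\qquad\sum_{i\ne j}\nu_{ij}\le g_j .
\end{equation}

\begin{lemma}\label{lem:pair}
Let $s\ne0$, $i\ne j$ and $P_{ij}=\Pr(x_i=x_j=0)$. Then
\[
\text{(a)}\ \ aP_{ij}\le(1-m_i)(1-m_j),\qquad\qquad\text{(b)}\ \ (\nu_{ij}-m_im_j)\,w_iw_j\le1.6\,g_ig_jP_{ij}.
\]
\end{lemma}
\begin{proof}
(a) We have $1-m_i\ge P_{ij}+a_j$ and $1-m_j\ge P_{ij}+a_i$. The product is at least $P_{ij}(P_{ij}+a_i+a_j)\ge aP_{ij}$.

(b) Write $\nu=\nu_{ij}$ and assume $\nu>m_im_j$. Put $\zeta=1-m_i-m_j+\nu$. Then $\zeta\le P_{ij}$ and $\nu+\zeta+a_i+a_j\le1$. Moreover,
\[
0<\nu-m_im_j=\nu\zeta-(m_i-\nu)(m_j-\nu)\le\nu\zeta-a_ia_j .
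\]
So $a_ia_j=k\nu\zeta$ for some $k\in[0,1)$. Since $w_i/g_i\le1+2a_i/\nu$, and likewise for $j$,
\[
(\nu-m_im_j)\frac{w_iw_j}{g_ig_j}\le\zeta(1-k)(\nu+2a_i+2a_j+4k\zeta)\le\zeta(\nu+2a_i+2a_j+\zeta)\le\zeta(1+a_i+a_j).
\]
Suppose that $a_i+a_j>0.6$. Then $a_ia_j>0.05$, because $a_i,a_j\le1/2$. Also $\nu\zeta<0.04$, because $\nu+\zeta<0.4$. This contradicts $k<1$.
\end{proof}

Let $p_*=0.78514\ldots$ be the root in $(1/2,1)$ of
\begin{equation}\label{eq:pstar}
e^{-2p(2p-1)}=\frac{2p^2-1}{2p-1},
\end{equation}
and define $\alpha_2=1/(2p_*^2)=0.811\ldots$. The root is unique, since the left side decreases and the right side increases. We call $p$ \emph{admissible} if $q$ is odd and $p=(1+\sqrt5)/4$, if $q>2$ is even and $p=4/5$, or if $q=2$ and $p_*<p\le4/5$. Every $\alpha$ in \eqref{eq:alpha} satisfies $2p^2\alpha\le1$ for some admissible $p$.

\begin{lemma}\label{lem:main}
Let $p$ be admissible and $\lambda=2p^2-p$. Then $\Delta<0$ for every check model with $s\ne0$.
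\end{lemma}
\begin{proof}
By Lemma~\ref{lem:easy} we may assume $Tm\le2$. Put $b=2p-1$ and $\pi_j=\lambda-\lambda_j=p_j-p$. Note that $T=2p^2$, $\lambda\le1/2$, $1/b>1.6$ and $m<5/3$. Let $\chi=0$ for even $q$ and $\chi=2p/(3b)$ for odd $q$.

Mark an insertion of $-s$ at position $j$ as \emph{good} with probability $a_j/\mu_j(s)$, independently of everything else. All other insertions are \emph{bad}. When $x_j=0$, good and bad insertions at $j$ have probabilities
\[
\gamma_j=\frac{\lambda_ja_j}{1-m_j}\le\frac12,\qquad\beta_j=\frac{\lambda_jg_j}{1-m_j}.
\]
Let $Z$ and $J$ be the numbers of good and bad insertions. Put
\[
v_j=2\gamma_j+\beta_j=\frac{\lambda_jw_j}{1-m_j},\qquad V(x)=\E\bigl[(-1)^Z\one_{J=0}\mid x\bigr]=\prod_{j:x_j=0}(1-v_j),\qquad K=\{j:v_j\ge1\}.
\]
If $j\in K$, then $m_j\ge1/2$. If $\pi_j>0$, then $m_j>2/3$ and $v_j=w_j/m_j\ge1$. As $m<5/3$, it follows that
\begin{equation}\label{eq:K}
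\pi_j>0\quad\Longrightarrow\quad j\in K\ \text{ and }\ |K|\le2 .
\end{equation}

\emph{Step 1: the probability that the check is satisfied.}
Fix $x$ with $|x|=k\le2$. For odd $q$, let $A_0$ and $A_1$ be the conditional probabilities of $\{J=0,Z=0\}$ and $\{J=0,Z=1\}$. For even $q$, define them in the same way with $Z$ taken modulo $2$. The sum of the $y_j$ vanishes in the first event if all non-zero symbols are dropped, and in the second if all are kept. So
\begin{equation}\label{eq:sat}
\Pr\Bigl(\sum_jy_j=0\Bigm|x\Bigr)\ge A_0\prod_{j\in\supp x}(1-p_j)+A_1\prod_{j\in\supp x}p_j .
\end{equation}
We compare the right side with $L=(1-p)^kA_0+p^kA_1$. For $\supp x=\{i,j\}$ it is at least $L-(1-p)(\pi_i+\pi_j)$. For $\supp x=\{j\}$ it equals $L-\pi_j(A_0-A_1)$, and if $\pi_j>0$, then
\[
A_0-A_1\le D_j:=\prod_{i\ne j}(1-v_i)^+ .
\]
Indeed, for even $q$ we have $A_0-A_1=\prod_{i\ne j}(1-v_i)$, with at most one negative factor by \eqref{eq:K}. For odd $q$ put $f_i=1-\gamma_i-\beta_i$, so that $1-v_i=f_i-\gamma_i$. With all indices different from $j$, we have $A_0-A_1=\prod_if_i-\sum_i\gamma_i\prod_{i'\ne i}f_{i'}$. This is non-positive if some $\gamma_i\ge f_i$, and otherwise it is at most $\prod_i(f_i-\gamma_i)$.

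Put $\kappa(x)=p^k+(1-p)^k$ for $k\le2$, and $\kappa(x)=0$ for $|x|\ge3$. Since $p^k-(1-p)^k=b$ for $k=1,2$, for even $q$ we have $2L=\kappa(x)\Pr(J=0\mid x)-bV(x)$. For odd $q$ the outcomes with $Z\ge2$ are missing. This lowers $L$ by at most $\frac p3\E[\binom Z2\mid x]$, because $1-p\le p/3$. Next, $\kappa\one_{J=0}\ge\kappa-J+\one_{J=2}$, and this also holds when $\kappa=0$. For $|x|\ge3$ we bound the left side of \eqref{eq:sat} by zero. Averaging over $x$ gives
\[
2\Pr\Bigl(\sum_jy_j=0\Bigr)\ge\E\kappa-\E J+\Pr(J=2)-b\,\E[V\one_{|x|\le2}]-b\chi\,\E\binom Z2-2\sum_j\pi_j\bigl(a_jD_j+(1-p)g_j\bigr).
\]
Here $\E J=\sum_j(\lambda-\pi_j)g_j$. Also
\[
\E\kappa+Tm-\lambda\sum_jg_j=\E\kappa+Ta+p\sum_jg_j\ge1+T,
\]
because outcomes with $|x|=1$, $|x|=2$ and $|x|\ge3$ contribute $1+T$, $p^2+(1-p)^2+2p=1+T$ and at least $3p\ge1+T$, respectively. Therefore $2\Delta\le1-T+b\,\Xi$, where
\begin{equation}\label{eq:Xi}
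\Xi=\E[V\one_{|x|\le2}]-\frac1b\Pr(J=2)+\chi\,\E\binom Z2+\sum_j\pi_j\Bigl(\frac{2a_jD_j}b-g_j\Bigr).
\end{equation}
It remains to prove that $\Xi<(T-1)/b$.

\emph{Step 2: comparison with independent symbols.}
If $a=0$, then $Z=0$. Otherwise Lemma~\ref{lem:pair}(a) gives, for any numbering of the coordinates,
\begin{equation}\label{eq:Z2}
\E\binom Z2=\sum_{i<j}\gamma_i\gamma_jP_{ij}\le\frac{\lambda^2}a\sum_{i<j}a_ia_j\le\frac{\lambda^2}2\Bigl(a-\frac{a_1^2}a\Bigr).
\end{equation}
Let $\hat v_j=\min\{v_j,1\}$. We claim that for $|K|\le1$
\begin{equation}\label{eq:prod}
\E[V\one_{|x|\le2}]-\frac1b\Pr(J=2)\le\prod_j\bigl(1-(1-m_j)\hat v_j\bigr)=\prod_{j\in K}m_j\prod_{j\notin K}(1-\lambda w_j).
\end{equation}
For a set $I$ of coordinates put $c_I=\prod_{j\in I}\hat v_j\prod_{j\notin I}(1-\hat v_j)\ge0$. At most one factor of $V(x)$ is negative, so $V(x)\le\prod_{j:x_j=0}(1-\hat v_j)=\sum_{I\subseteq\supp x}c_I$. Hence
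\[
\E[V\one_{|x|\le2}]\le c_\emptyset+\sum_jm_jc_{\{j\}}+\sum_{i<j}\nu_{ij}c_{\{i,j\}} .
\]
The product in \eqref{eq:prod} equals $\sum_Ic_I\prod_{j\in I}m_j$. So $\E[V\one_{|x|\le2}]$ exceeds it by at most $\sum_{i<j}(\nu_{ij}-m_im_j)^+c_{\{i,j\}}$. By $\beta_k\le\hat v_k\le v_k$ and Lemma~\ref{lem:pair}(b), the term of the pair $\{i,j\}$ is at most
\[
1.6\,P_{ij}\beta_i\beta_j\prod_{k\ne i,j}(1-\beta_k)\le1.6\Pr(\text{the bad insertions are exactly at $i$ and $j$}).
\]
These bounds sum to $1.6\Pr(J=2)$, which proves \eqref{eq:prod}.

\emph{Step 3: the case $K=\emptyset$.}
By \eqref{eq:w}, \eqref{eq:K}, \eqref{eq:Z2} and \eqref{eq:prod},
\begin{equation}\label{eq:K0}
\Xi\le e^{-2\lambda}+\chi\lambda^2/2 .
\end{equation}
For $q=2$ we have $m_j\le1/2$ and $v_j\le2\lambda<1$, so $K$ is always empty. Since $p>p_*$, we have $e^{-2\lambda}<(T-1)/b$. This proves the lemma for $q=2$. From now on $q>2$.

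\emph{Step 4: the case $|K|=1$.}
Let $K=\{1\}$ and $u=1-m_1$. By \eqref{eq:w}, $\sum_{j\ge2}w_j\ge1$. So $D_1\le e^{-\lambda}$, and the product in \eqref{eq:prod} is at most $(1-u)e^{-\lambda}$. Both $a_1$ and $a'=a-a_1$ are at most $u$. Hence $g_1\ge1-2u$ and $a-a_1^2/a=a'+a'a_1/(a'+a_1)\le3u/2$. Define the constants
\[
B=e^{-\lambda}-\tfrac34\chi\lambda^2,\qquad u_0=\frac1{2+2e^{-\lambda}/b},\qquad\pi_0=\lambda-\frac{u_0}{1-u_0}.
\]
They are positive (Table~\ref{t:const}). From \eqref{eq:Xi} we get
\[
\Xi\le e^{-\lambda}-Bu+\pi_1\frac{u-u_0}{u_0},\qquad\text{where }\pi_1=\Bigl(\lambda-\frac u{1-u}\Bigr)^+ .
\]
If $\pi_1=0$, then $u>u_0$ and $\Xi\le e^{-\lambda}-Bu_0$. Otherwise put $d=u-u_0$. Then $\pi_1=\pi_0-d/((1-u)(1-u_0))$, so $\pi_1d\le\pi_0d-d^2$, and we maximize the resulting quadratic in $d$. In both cases
\begin{equation}\label{eq:K1}
\Xi\le e^{-\lambda}-Bu_0+\frac{(\pi_0-Bu_0)^2}{4u_0}.
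\end{equation}

\emph{Step 5: the case $|K|\ge2$.}
Now all $D_j$ vanish. We have $|1-v_k|\le1-\beta_k$ for every $k$, and $|1-v_k|\le\beta_k$ for $k\in K$. So if $x$ vanishes at two or more positions of $K$, then $V(x)\le\Pr(J=2\mid x)$. If $x$ vanishes at exactly one position of $K$, then $V(x)\le0$. For $|K|\ge3$ this covers every $x$ with $|x|\le2$, and so $\Xi\le\chi\lambda^2/2$, which is below \eqref{eq:K0}.

Let $K=\{1,2\}$ and $\nu=\nu_{12}$. The only remaining outcomes have support $\{1,2\}$. For them $V\le e^{-X}$, where $X=\lambda\sum_{j\ge3}w_j\ge0$. Since $g_1,g_2\ge\nu$ and $a\le1-\nu$,
\[
\Xi\le\nu\bigl(e^{-X}-\pi_1-\pi_2\bigr)+\tfrac12\chi\lambda^2(1-\nu)\le\nu e^{-X-\pi_1-\pi_2}+\tfrac12\chi\lambda^2(1-\nu).
\]
For $j=1,2$ we have $w_j\le2m_j-\nu$, so \eqref{eq:w} gives $X\ge2\lambda(1+\nu-m_1-m_2)$. Also $\pi_j=(1+\lambda-1/m_j)^+\ge2\lambda(m_j-1/(1+\lambda))$. Thus
\begin{equation}\label{eq:K2}
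\Xi\le\nu\exp\Bigl(-2\lambda\Bigl(\nu-\frac{1-\lambda}{1+\lambda}\Bigr)\Bigr)+\tfrac12\chi\lambda^2(1-\nu).
\end{equation}
Here $0\le\nu\le m-1\le2/T-1$. On this interval the first term has derivative above $0.36$ and the second has derivative above $-0.11$. So the bound is largest at $\nu=2/T-1$.

Table~\ref{t:const} shows that \eqref{eq:K0}, \eqref{eq:K1} and \eqref{eq:K2} are all smaller than $(T-1)/b$.
\end{proof}

\begin{table}[htbp]
\caption{Constants in the proof of Lemma~\ref{lem:main} for $q>2$}\label{t:const}
\centering
\begin{tabular}{|l|c|c|c|c|c|c|c|c|c|}
\hline
$q$&$\lambda$&$\chi$&$B$&$u_0$&$\pi_0$&\eqref{eq:K0}&\eqref{eq:K1}&\eqref{eq:K2}&$(T-1)/b$\\
\hline
even&$12/25$&$0$&$0.61878$&$0.24615$&$0.15348$&$<0.3830$&$<0.4665$&$<0.4594$&$7/15>0.4666$\\
odd&$1/2$&$0.87268$&$0.44290$&$0.25235$&$0.16248$&$<0.4770$&$<0.4974$&$<0.4861$&$1/2$\\
\hline
\end{tabular}
\end{table}

\begin{lemma}\label{lem:unif}
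For admissible $p$ there are $\lambda\in(0,2p^2-p)$ and $\sigma>0$, depending only on $p,q,n_0$, such that $\Delta\le-\sigma m$ for every check model.
\end{lemma}
\begin{proof}
The check models with $s\ne0$ form a compact set, and $\Delta$ is continuous in the model and in $\lambda$. By Lemma~\ref{lem:main}, $\Delta$ stays below a negative constant on this set when $\lambda$ is slightly smaller than $2p^2-p$. Fix such a $\lambda$. For $s=0$ and $Tm\le2$ apply Lemma~\ref{lem:easy}(b). The models with $s=0$ and $Tm\ge2$ form a compact set on which $\Delta<0$, by Lemma~\ref{lem:easy}. Since $m\le n_0$, the claim follows.
\end{proof}

\section{Estimate of the decoding radius}

We now pass from one check to the whole code. The error vector is arbitrary. The distributions below are frequencies within colour classes.

\begin{theorem}[Colours determine the error]\label{th:col}
Fix $q,\ell,n_0,\omega^*$, and fix $\alpha$ as in \eqref{eq:alpha}. There are $t_0$ and $N_0$ with the following property. If a code of length $N\ge N_0$ satisfies \eqref{eq:syn} and $|\be|\le\alpha W^*$, then
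\begin{itemize}
\item[(a)] some $t_0$-correction $\bz$ satisfies $|\be-\bz|\le W^*/20$;
\item[(b)] $\be$ is an $N$-correction.
\end{itemize}
\end{theorem}
\begin{proof}
Take an admissible $p$ with $2p^2\alpha\le1$, and take $\lambda,\sigma$ from Lemma~\ref{lem:unif}. Then $\alpha T<1$.

Fix $t\ge0$. On each class of symbols with equal $\col_t$, let $\bz$ be constant and equal to a most frequent value of $\be$ in the class. Put $W'=|\be-\bz|$, so that $W'\le|\be|$. Let $\mu^{(i)}$ be the distribution of the entries of $\be-\bz$ in the class of $i$. It is centred, and $\sum_im_{\mu^{(i)}}=W'$. Form a random vector $\by$ by applying the $\mu^{(i)}$-rule to $e_i-z_i$, independently for each $i$. We estimate
\[
\Phi=\E\Bigl[|\bH\by|-\frac\ell2|\by|\Bigr]
\]
from both sides.

\emph{Lower bound.} Summing \eqref{eq:weight} over the classes gives $\bar w:=\E|\by|\le TW'\le\alpha TW^*$. The variance of $|\by|$ is at most $\bar w$. Removing one entry changes the syndrome weight by at most $\ell$, so \eqref{eq:syn} implies, for every vector $\by$,
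\[
|\bH\by|-\frac\ell2|\by|\ge-\frac{3\ell}2(|\by|-W^*)^+\ge-\frac{3\ell}2\cdot\frac{(|\by|-\bar w)^2}{4(W^*-\bar w)}.
\]
Therefore, if $N_0$ is large enough,
\begin{equation}\label{eq:low}
\Phi\ge-\frac{3\ell TW'}{8(1-\alpha T)W^*}\ge-\frac{\sigma\ell W'}2 .
\end{equation}

\emph{Upper bound.} Choose a uniformly random check $c$ and a uniformly random ordering $i_1,\dots,i_{n_0}$ of its neighbours. By regularity each $i_j$ is a uniformly random symbol. Put
\[
\Theta=\bigl(S_c,\ (h_{ci_j},\col_t(i_j))_{j\le n_0}\bigr),\qquad x_j=h_{ci_j}(e_{i_j}-z_{i_j}).
\]
Let $Q$ be the distribution of $x$ given $\Theta$, with marginals $Q_j$. The sum $\sum_jx_j=S_c-\sum_jh_{ci_j}z_{i_j}$ is determined by $\Theta$. So is the distribution $\mu_j$ obtained by scaling $\mu^{(i_j)}$ by $h_{ci_j}$. The symbol $h_{ci_j}y_{i_j}$ arises from $x_j$ by the $\mu_j$-rule. Define $\Delta$ as before, with $x$ drawn from $Q$ and with these rules, and put
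\[
f=\Delta+\sigma\sum_jm_{\mu_j},\qquad d=\sum_j\|Q_j-\mu_j\|_1 .
\]
Every symbol lies in $\ell$ checks, so $\Phi=M\,\E\Delta=M\,\E f-\sigma\ell W'$. Together with \eqref{eq:low} this gives
\begin{equation}\label{eq:W}
\sigma\ell W'\le2M\,\E f .
\end{equation}
If $d=0$, then $Q$ is a check model and $f\le0$ by Lemma~\ref{lem:unif}. The tuples $(Q,\mu_1,\dots,\mu_{n_0})$, where $Q$ has a constant sum and the $\mu_j$ are centred, form a compact set on which $f$ and $d$ are continuous. For $\delta>0$, the function $d$ is therefore bounded away from zero on $\{f\ge\delta\}$. So there is $C_\delta$, independent of $N$ and $t$, with
\begin{equation}\label{eq:rob}
f\le\delta+C_\delta d .
\end{equation}

\emph{Choice of $t$.} Let $\eta_t$ be the conditional entropy, in nats, of $e_i$ given $\col_t(i)$ for a uniformly random symbol $i$. This is a non-increasing sequence in $[0,\ln q]$. Given $i_j=i$, the value of $\Theta$ is obtained by choosing one of the $\ell$ checks of $i$ and ordering its other neighbours at random. Its distribution thus depends on $i$ only through $\col_{t+1}(i)$. By data processing, the entropy of $e_{i_j}$ given $\Theta$ is at least $\eta_{t+1}$. Since $\Theta$ determines $\col_t(i_j)$, the mean Kullback--Leibler divergence of $Q_j$ from $\mu_j$ is at most $\eta_t-\eta_{t+1}$. Pinsker's inequality gives
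\[
\E d\le n_0\sqrt{2(\eta_t-\eta_{t+1})}.
\]
Some $t<t_0$ has $\eta_t-\eta_{t+1}\le(\ln q)/t_0$. For this $t$, \eqref{eq:W} and \eqref{eq:rob} give
\[
W'\le\frac{2N}\sigma\Bigl(\frac\delta{n_0}+C_\delta\sqrt{\frac{2\ln q}{t_0}}\Bigr).
\]
Choosing first $\delta$ and then $t_0$ makes this at most $\omega^*N/20$. This proves (a).

For some $t<N$ the partitions of the symbols by $\col_t$ and by $\col_{t+1}$ coincide. Then $\eta_t=\eta_{t+1}$, so $d=0$ always, and \eqref{eq:W} gives $W'=0$. This proves (b).
\end{proof}

\begin{theorem}[Colour decoding]\label{th:dec}
Fix $q,\ell,n_0,\omega^*$, and fix $\alpha$ as in \eqref{eq:alpha}. There is $t_0$ such that, for every sufficiently long code satisfying \eqref{eq:syn}, Algorithm~\ref{alg:col} corrects every error of weight at most $\alpha W^*$ with complexity $O(N\log N)$.
\end{theorem}
\begin{proof}
The correction from Theorem~\ref{th:col}(a) has $|\bz|\le(\alpha+0.05)W^*\le0.87W^*$ and $|\bS-\bH\bz|\le\ell W^*/20$. So the search succeeds. Whichever $\bz$ it returns, we have $|\be-\bz|\le1.7W^*$ and $|\bH(\be-\bz)|\le\ell W^*/20$. By Lemma~\ref{lem:far}, the word $\br-\bz$ contains at most $W^*/10$ errors. Theorem~\ref{th:maj} and Remark~\ref{rem:time} complete the proof.
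\end{proof}

\begin{corollary}
For codes with fixed $q,\ell,n_0,\omega^*$ that satisfy \eqref{eq:syn}, the asymptotic relative decoding radius of Algorithm~\ref{alg:col} with suitable $t_0$ is at least $\rho^{(C)}=\alpha\omega^*$, with $\alpha$ as in \eqref{eq:alpha}.
\end{corollary}

\section{Upper bound for symmetric decoders}\label{sec:upper}

Call a decoder \emph{symmetric} if its estimate of $\be$ takes equal values at any two symbols whose colours agree for all $t$. For example, consider a deterministic parallel message passing algorithm that works on the syndrome and ignores the numbering of nodes and edges. By induction on the iterations it is symmetric. Parallel bit flipping with any sequence of thresholds is of this kind. Limiting such algorithms through indistinguishable nodes is a standard method \cite{A,VK}.

\begin{theorem}[Upper bound]\label{th:up}
Let $q$ be even, $\alpha>\alpha_2$ and $0<R<1$. There are $\ell,n_0,\omega^*$ and arbitrarily long regular codes of rate at least $R$ that satisfy \eqref{eq:syn} and have an error $\be$ with $0<|\be|\le\alpha W^*$ such that $|\be-\bz|\ge|\be|$ for every $t$ and every $t$-correction $\bz$. In particular, no symmetric decoder corrects $\be$.
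\end{theorem}
\begin{proof}
Put $T_*=2p_*^2$ and $\lambda_*=T_*-p_*$. Define $\theta$ by $\theta/(1-\theta)=e^{-2\lambda_*}$, and fix a rational $T_1\in[1/\alpha,T_*)$.

\emph{Construction.} Let $n_0$ be large and $\ell=\lfloor(1-R)n_0\rfloor$. Let $W\ge n_0$ be even and such that $W^*=T_1W$ is an integer. Take three sets of symbols $E,F,U$ of sizes $W$, $(n_0-1)W$ and $(n_0-2)n_0W/2$. Then $N=n_0^2W/2$ and $\omega^*=2T_1/n_0^2$. The matrix $\bH$ has entries $0$ and $1$ and consists of $\ell$ layers. Each layer partitions the symbols into checks of size $n_0$.
\begin{itemize}
\item In a layer of type A, each of $W$ checks has one symbol of $E$ and $n_0-1$ symbols of $F$. The other checks partition $U$.
\item In a layer of type B, each check has $n_0-2$ symbols of $U$, together with two symbols of $E$ or two symbols of $F$.
\end{itemize}
We use $\lfloor\theta\ell\rfloor$ layers of type B, and the rest are of type A. In every layer the symbols of $E$, $F$ and $U$ are assigned to their slots by independent uniform permutations. The rate is at least $1-\ell/n_0\ge R$.

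Let $\be$ be the indicator of $E$. The violated checks are exactly the checks of type A inside $E\cup F$. Every symbol of $E\cup F$ lies in the same number of these checks. Its other checks each contain two symbols of $E\cup F$ and $n_0-2$ of $U$. The symbols of $U$ are also all alike in this sense. By induction, $\col_t$ is constant on $E\cup F$ and on $U$ for every $t$. So any $t$-correction $\bz$ differs from $\be$ on all of $E$ or on all of $F$, and $|\be-\bz|\ge W=|\be|$.

It remains to show that \eqref{eq:syn} holds with positive probability. It is enough to consider binary vectors. Indeed, apply a uniformly random $\F_2$-linear map $\varphi:\F_q\to\F_2$ to each entry. Then $\E|\varphi(\by)|=|\by|/2$ and $\E|\bH\varphi(\by)|=|\bH\by|/2$, so the binary inequality implies the $q$-ary one.

\emph{An auxiliary function.} For $u,v\ge0$ put
\[
G(u,v)=2\theta\bigl(u(1-u)+v\bigr)+(1-\theta)\bigl(1+(2u-1)e^{-2v}\bigr)-u-v .
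\]
We have $(\partial_u-\partial_v)G=4u((1-\theta)e^{-2v}-\theta)$. So the minimum $\Gamma(\tau)$ of $G$ on the segment $u+v=\tau$ equals $G(0,\tau)$ for $\tau\le\lambda_*$, and $G(\tau-\lambda_*,\lambda_*)$ for $\tau\ge\lambda_*$. Both pieces are strictly concave, and their derivatives agree at $\lambda_*$. Also $\Gamma(0)=0$, and $\Gamma(T_*)=G(p_*,\lambda_*)=0$ by \eqref{eq:pstar}. Hence there is $\epsilon\in(0,1/4]$ such that $G(u,v)\ge4\epsilon(u+v)$ whenever $u+v\le T_1$.

\emph{Mean syndrome weight.} Let a binary $\by$ have $uW$, $vW$ and $dW$ ones in $E$, $F$ and $U$, with total weight $n\le W^*$. In a check of type A inside $E\cup F$, the number of ones from $F$ is hypergeometric with mean $v$. The total variation distance from a hypergeometric law to the Poisson law of equal mean is at most its mean minus its variance \cite{BHJ}. Here this is $O(v/n_0)$. So the check is violated with probability $\frac12(1+(2u-1)e^{-2v})+O(v/n_0)$.

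In a layer of type B, on average at least $Wu(1-u)$ pairs from $E$ contain exactly one non-zero entry. A one in $F$ is paired with another one in $F$ with probability $O(1/n_0)$. In a layer of either type, a one in $U$ shares its check with another one of $\by$ with probability $O(1/n_0)$. Adding up the layers, for large $n_0$ we get
\[
\E|\bH\by|\ge\ell W\Bigl(\frac{G(u,v)+u+v}2+d\Bigr)-O\Bigl(n+\frac{\ell n}{n_0}\Bigr)\ge\Bigl(\frac12+\epsilon\Bigr)\ell n .
\]

\emph{Union bound.} Reveal the slots of the ones of $\by$ one at a time, in $\ell n$ steps. Put $\xi=n/N$. There are at most $(e/\xi)^n$ binary vectors of weight $n$.

Let $\xi>n_0^{-7}$. Swapping two slots changes $|\bH\by|$ by at most $2$, so Azuma's inequality gives $\Pr(|\bH\by|\le\ell n/2)\le e^{-\epsilon^2\ell n/8}$. These vectors contribute at most $\sum_{n\ge1}(n_0^7e^{1-\epsilon^2\ell/8})^n$ to the failure probability.

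Let $\xi\le n_0^{-7}$. Each step hits an already occupied check with probability at most $nn_0/(W-n)\le n_0^3\xi$. If $|\bH\by|\le\ell n/2$, then at least $\ell n/4$ steps do so. For $n_0\ge256$ this has probability at most $(16n_0^3\xi)^{\ell n/4}\le\xi^{\ell n/8}$. For $\ell\ge16$ these vectors contribute at most $\sum_{n\ge1}(en_0^{-7})^n$.

Both sums tend to zero as $n_0$ grows, uniformly in $W$.
\end{proof}

\begin{remark}
Algorithm~\ref{alg:col} becomes symmetric if any estimate that violates the symmetry condition is replaced by zero. By Theorem~\ref{th:col}(b), this does not reduce its guaranteed radius. So for $q=2$ the number $\alpha_2$ is exactly the supremum of the factors that symmetric decoders can guarantee under \eqref{eq:syn} for all degrees and large $N$. Theorem~\ref{th:up} does not cover decoders that use the numbering of the symbols, such as sequential ones.
\end{remark}

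\section{Numerical results}

Table~\ref{t:num} compares the estimates for the codes considered in \cite{FZ2}. The values of $\omega^*$ and $\rho^{(M)}=\alpha^{(M)}\omega^*$ are taken from that paper. We computed $\rho^{(C)}=\frac{25}{32}\omega^*$ from its rounded values of $\omega^*$.

\begin{table}[htbp]
\caption{Lower estimates of the relative decoding radius}\label{t:num}
\centering
\begin{tabular}{|l|c|c|c|c|c|c|c|c|}
\hline
&\multicolumn{4}{c|}{$q=16$}&\multicolumn{4}{c|}{$q=64$}\\
\cline{2-9}
$R$&$\ell$&$\omega^*$&$\rho^{(M)}$&$\rho^{(C)}$&$\ell$&$\omega^*$&$\rho^{(M)}$&$\rho^{(C)}$\\
\hline
0.125&45&0.0103&0.0065&0.0080&21&0.0156&0.0099&0.0122\\
0.25&43&0.0095&0.0060&0.0074&24&0.0131&0.0083&0.0102\\
0.375&40&0.0085&0.0054&0.0066&20&0.0104&0.0066&0.0081\\
0.5&31&0.0072&0.0046&0.0056&22&0.0081&0.0052&0.0063\\
0.625&24&0.0053&0.0034&0.0041&27&0.0059&0.0038&0.0046\\
0.75&24&0.0033&0.0021&0.0026&24&0.0037&0.0024&0.0029\\
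0.875&26&0.0015&0.0010&0.0012&26&0.0017&0.0011&0.0013\\
\hline
\end{tabular}
\end{table}

Since $(k/(k+1))^3\le k/(k+3)$, a telescoping product gives $(\alpha^{(M)})^3\le(\ell+2)/(4\ell+2)$. Thus $\alpha^{(M)}<0.71$ for $\ell\ge3$ and $\alpha^{(M)}<0.645$ for $\ell\ge20$. Before rounding, $\rho^{(C)}$ therefore exceeds $\rho^{(M)}$ by more than $21\%$ for every code in the table.

\section{Conclusion}

For long regular LDPC codes with fixed degrees, the syndrome weight condition \eqref{eq:syn} alone allows the correction of $0.763W^*$ errors over any finite field, $0.781W^*$ errors in characteristic two, and $0.811W^*$ errors over $\F_2$. The complexity has the same order as that of multiple threshold decoding, but its constant is very large and we have not bounded it explicitly.

For binary codes the factor $\alpha_2$ is the exact degree-independent limit of symmetric decoding. For even $q>2$ this limit lies between $25/32$ and $\alpha_2$, and for odd $q$ we have only the lower bound. We do not know whether an efficient decoder that is not symmetric can go beyond $\alpha_2$ under \eqref{eq:syn}.

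\begin{thebibliography}{99}

\bibitem{G} R.~G. Gallager, \emph{Low-Density Parity-Check Codes}. MIT Press, 1963.

\bibitem{T} R.~M. Tanner, ``A recursive approach to low complexity codes,'' \emph{IEEE Trans. Inf. Theory}, vol.~27, no.~5, pp.~533--547, 1981.

\bibitem{FZ} A.~Frolov and V.~Zyablov, ``Asymptotic estimation of the fraction of errors correctable by $q$-ary LDPC codes,'' \emph{Probl. Peredachi Inf.}, vol.~46, no.~2, pp.~47--65, 2010.

\bibitem{ZP} V.~Zyablov and M.~Pinsker, ``Estimation of the error-correction complexity for Gallager low-density codes,'' \emph{Probl. Inf. Transm.}, vol.~11, no.~1, 1975.

\bibitem{SS} M.~Sipser and D.~Spielman, ``Expander codes,'' \emph{IEEE Trans. Inf. Theory}, vol.~42, no.~6, pp.~1710--1722, 1996.

\bibitem{FZ2} A.~Frolov and V.~Zyablov, ``On the multiple threshold decoding of LDPC codes over GF($q$),'' arXiv:1502.06871, 2015; \emph{Adv. Math. Commun.}, vol.~11, no.~1, pp.~123--137, 2017.

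\bibitem{K} S.~I. Kovalev, ``Decoding of low-density codes,'' \emph{Probl. Peredachi Inf.}, vol.~27, no.~4, pp.~51--56, 1991.

\bibitem{CCLO} X.~Chen, K.~Cheng, X.~Li and M.~Ouyang, ``Improved decoding of expander codes,'' \emph{IEEE Trans. Inf. Theory}, 2023; arXiv:2111.07629.

\bibitem{V} M.~Viderman, ``Linear-time decoding of regular expander codes,'' \emph{ACM Trans. Comput. Theory}, vol.~5, no.~3, 2013.

\bibitem{COSS} K.~Cheng, M.~Ouyang, C.~Shangguan and Y.~Shen, ``When can an expander code correct $\Omega(n)$ errors in $O(n)$ time?'' arXiv:2312.16087.

\bibitem{ZG} Z.~Zhou and Z.~Guo, ``Improved decoding of Tanner codes,'' arXiv:2501.12293, 2025.

\bibitem{B} D.~Burshtein, ``On the error correction of iterative bounded distance decoding of generalized LDPC codes,'' arXiv:2507.12073, 2025.

\bibitem{WL} B.~Weisfeiler and A.~Leman, ``The reduction of a graph to canonical form and the algebra which appears therein,'' \emph{Nauchno-Tekhnicheskaya Informatsiya}, ser.~2, no.~9, pp.~12--16, 1968.

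\bibitem{A} D.~Angluin, ``Local and global properties in networks of processors,'' in \emph{Proc. STOC}, 1980, pp.~82--93.

\bibitem{Tao} T.~Tao, ``Szemer\'edi's regularity lemma revisited,'' \emph{Contrib. Discrete Math.}, vol.~1, no.~1, pp.~8--28, 2006.

\bibitem{VK} P.~O. Vontobel and R.~Koetter, ``Graph-cover decoding and finite-length analysis of message-passing iterative decoding of LDPC codes,'' arXiv:cs/0512078, 2005.

\bibitem{BHJ} A.~D. Barbour, L.~Holst and S.~Janson, \emph{Poisson Approximation}. Oxford University Press, 1992.

\end{thebibliography}

\end{document}
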